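# The Weighted Non-Negative Least-Squares Problem with Implicit Rank-One Points: Nearly Tight Hardness of Finding Low-Rank Solutions

Claude

*Autonomous unpublished manuscript*

A non-negative least-squares (NNLS) problem with implicit points asks for the point of a cone nearest to a target, when the generators of the cone are reached through linear optimization. Frank-Wolfe methods return $t$ generators with squared error $O(1/t)$. We ask whether any polynomial-time method does better when one or two generators represent the target exactly. We study generators that are linear images of the $d\times d$ matrices $vv^T$, so that the number of generators is the rank of a positive semidefinite (PSD) matrix. Fix $\varepsilon>0$. First, we prove that it is NP-hard to find $t\le d^{1-\varepsilon}$ generators with relative squared error below $d^{-\varepsilon}/t$, even on instances where the target is itself a generator and Frank-Wolfe guarantees $1/t$. Second, we prove the same bound for weighted PSD matrix completion with bounded entries and a promised completion of rank two. In particular, it is NP-hard to find a PSD completion of rank at most $d^{1-\varepsilon}$ when one of rank two exists. Finally, unless P = NP, no polynomial-time algorithm improves the exponent $1/2$ in the Barvinok-Pataki rank bound for lifted phase retrieval, the max-cut relaxation, or graph realization, even when a one-dimensional solution exists.

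*Keywords:* Non-Negative Least-Squares, Frank-Wolfe, Rank Minimization, Matrix Completion, Hardness of Approximation.

## 1. Introduction

In NNLS, a target is approximated by a non-negative combination of points from a set $\mathcal Y\subseteq\mathbb R^n$. Fattahi, Dasu, and Ahmadi (2019) treat the case where $\mathcal Y$ is too large to list but linear functions can be optimized over it. Their Frank-Wolfe algorithm adds one point per iteration and has error $O(1/t)$ after $t$ iterations. It is motivated by the observation that an optimal solution uses few points, which a good algorithm might collect quickly. This raises a basic question: if a very short exact representation exists, can an efficient algorithm take advantage of it?

We study this question for the points $y(v)=(v^TA_1v,\dots,v^TA_nv)$, $v\in\mathbb R^d$. Unlike the sets of Fattahi et al., this set is infinite. Its linear subproblem is an eigenvector computation (Hazan 2008), so a negative answer cannot be blamed on a difficult subproblem. A combination of $t$ points corresponds to a PSD matrix of rank at most $t$.

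Two guarantees are classical. Frank-Wolfe steps or random sampling give squared error $O(1/t)$ with $t$ points (Hazan 2008, So et al. 2008). An exact representation never needs more than $\min\{d,\sqrt{2n}\}$ points (Barvinok 1995, Pataki 1998). Our main result, Theorem 2, shows that these guarantees are optimal up to a factor $d^{\varepsilon}$ or $n^{\varepsilon}$, unless P = NP, even when one point represents the target. For matrix completion the promise is two points. This cannot be lowered, because a rank-one completion with a known diagonal is found by propagating signs.

The usual lower bound for Frank-Wolfe uses targets that have no sparse approximation (Jaggi 2013), so it says nothing under such a promise. Hardness results for sparse regression (Foster et al. 2015, Lin et al. 2026) concern explicitly listed points, for which a constant-size representation can be found by enumeration. The closest results concern PSD completion. E.-Nagy et al. (2013) prove NP-hardness for each fixed rank $k\ge2$, and Hardt et al. (2014) prove NP-hardness of approximating the rank within factors below two. Chawin and Haviv (2025) obtain a factor of order $1/(\eta^2\log(1/\eta))$ at entrywise tolerance $\eta$, provided that the promised rank is large enough in terms of $\eta$. We know of no earlier polynomial gap with a constant promised rank.

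The proof rests on the following idea. A nearly feasible matrix of low rank defines one reflection for each variable of a formula. As in the flat extension theorem of Curto and Fialkow (1996), an invariant subspace on which these reflections commute and obey the clauses would yield a satisfying assignment. For an unsatisfiable formula, products of the reflections must therefore spread a vector over many dimensions. A short pseudorandom list of products suffices to force this, and the resulting dimension is almost the size of the list. The reduction is deterministic and does not use the PCP theorem.

Section 2 defines the problem. Section 3 constructs a surrogate problem, and section 4 derives the upper and lower bounds. Section 5 gives three applications, and section 6 concludes.

## 2. Problem Description

Let $A_1,\dots,A_n$ be rational symmetric $d\times d$ matrices, and let $\mathcal Y=\{y(v):v\in\mathbb R^d\}$. Given a target $\hat z$ and a positive diagonal matrix $W$, consider

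$$
(\mathrm P_t):\quad \inf\ h(z)=\|W(z-\hat z)\|^2\qquad\text{s.t.}\quad z=y(v^1)+\dots+y(v^t).
$$

Non-negative coefficients are absorbed by scaling the $v^l$. Let $u_1,\dots,u_d\in\mathbb R^t$ be the rows of the matrix with columns $v^1,\dots,v^t$. Then $z_i=\operatorname{tr}(A_iX)$, where $X$ is the Gram matrix of the $u_j$. Thus $X$ ranges over the PSD matrices of rank at most $t$.

We use three classes of instances, each with a scale $\omega$.

- **Normalized instances.** Here $W=I$, $\hat z=(d,0,\dots,0)$, and $y(v)=(\|v\|^2,r(v))$ with $\|r(v)\|\le\|v\|^2$. We set $\omega=\|\hat z\|^2=d^2$.
- **Square instances (phase retrieval).** Here $W=I$, $\hat z=(1,\dots,1)$, and each coordinate of $y(v)$ is the square of a linear form. We set $\omega=\|\hat z\|^2=n$.
- **Completion instances.** Here $y(v)$ lists the products $v_jv_k$ over a set of revealed positions that includes the diagonal. The entries of $\hat z$ are integers in $[-2,4]$. The weights $W_{ii}^2$ are positive integers, and $\omega$ is their sum.

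The relative error $e_t$ is the value of $(\mathrm P_t)$ divided by $\omega$. In the first two classes any two points have a non-negative inner product, which is Assumption (i) of Fattahi et al.

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. A *reflection* is a symmetric orthogonal matrix. A *contraction* is a linear map of norm at most one.

## 3. Reduction Methodology

We reduce from positive one-in-three satisfiability, which is NP-complete (Schaefer 1978). A formula has variables $x_1,\dots,x_s\in\{\pm1\}$ and clauses

$$1+x_a+x_b+x_c=0,$$

with $a,b,c$ distinct. By adding unused variables, we assume that there are at most $s$ clauses and that $s$ exceeds any required constant.

Subsection 3.1 states the properties of the surrogate problem. Subsections 3.2 and 3.3 prove two lemmas, and subsection 3.4 gives the construction.

### 3.1. The Surrogate Problem

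A *surrogate system* has variables $v_1,\dots,v_m$, matchings $\mathcal M_1,\dots,\mathcal M_s$ on $\{1,\dots,m\}$, and a list of *relations*. Each relation is either $v_j-v_k=0$ or $v_{j_1}+v_{j_2}+v_{j_3}+v_{j_4}=0$, with distinct indices. Each variable occurs in at most $2s$ relations.

For vectors $u_1,\dots,u_m\in\mathbb R^t$, let $L(u)$ be the sum of the squared norms of the left-hand sides of the relations. For orthogonal $t\times t$ matrices $T_1,\dots,T_s$, define

$$
P(u,T)=\sum_{i=1}^s\ \sum_{\{j,k\}\in\mathcal M_i}\left(\|T_iu_j-u_k\|^2+\|T_iu_k-u_j\|^2\right).
$$

**Theorem 1.** *Fix $\beta\in(0,1)$. From a formula one can construct, in polynomial time, a surrogate system with $s\le m^\beta$ and a nonempty set $\mathcal T$ of indices with the following properties.*

*(a) If $x$ satisfies the formula, then some $v\in\{\pm1\}^m$ satisfies all relations and has $v_k=x_iv_j$ for all $i$ and all $\{j,k\}\in\mathcal M_i$.*

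*(b) If the formula is unsatisfiable and $t\le m^{1-\beta}$, then, for all $u$ and $T$,*

$$\sum_j\|u_j\|^2\le m^\beta\big(L(u)+P(u,T)\big).$$

*(c) If the formula is unsatisfiable, $t$ is arbitrary, and $L(u)=P(u,T)=0$, then all $u_j$ have the same norm $\rho$, and*

$$\Big\|\sum_{j\in\mathcal T}u_ju_j^T\Big\|_F\le m^{-(1-\beta)/2}\,|\mathcal T|\,\rho^2 .$$

### 3.2. Analysis of an Unsatisfiable Formula

Let $O_1,\dots,O_s$ be any $t\times t$ reflections, and let $O_0=I$. Write $[O_i,O_j]=O_iO_j-O_jO_i$. The PSD matrix

$$
H=\sum_{i<j}[O_i,O_j]^T[O_i,O_j]+\sum_{\text{clauses}}(I+O_a+O_b+O_c)^2
$$

measures how far the reflections are from commuting and obeying the clauses. Let $Q$ be the orthogonal projection onto the eigenvectors of $H$ with eigenvalue at most $\theta:=1/(64s^4)$. Put $B_i=QO_iQ$ and $\gamma=1/(1600s^7)$.

The next proof uses rounding by successive measurements, an idea from the study of entangled games (Ito et al. 2009, Kempe et al. 2011).

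**Lemma 1.** *If the formula is unsatisfiable, then the map $\Phi(Z)=\frac1{s+1}\sum_{i=0}^sB_iZB_i$ satisfies $\|\Phi(Z)\|_F\le(1-\gamma)\|Z\|_F$ for every $Z$.*

**Proof.** The map $\Phi$ is self-adjoint. Let $Z$ be an eigenvector with $\|Z\|_F=1$ and eigenvalue $\phi\ne0$. Then $Z=QZQ$, and hence

$$
\sum_{i=1}^s\|O_iZ-ZO_i\|_F^2=2(s+1)(1-\phi).
$$

The left-hand side is at most $4s$, so $\phi\ge-1+2/(s+1)\ge-1+\gamma$. Suppose that $\phi>1-\gamma$. Then $\|O_iZ-ZO_i\|_F\le\kappa:=1/(20s^3)$ for all $i$.

If $V$ is a product of at most $s$ of the reflections, then $\|VZ-ZV\|_F\le s\kappa$. Therefore, for every matrix $C$,

$$
\|CVZ\|_F\le\|CZ\|_F+s\kappa\|C\|. \tag{1}
$$

If $C$ is a commutator $[O_i,O_j]$ or a clause matrix $I+O_a+O_b+O_c$, then $\|CZ\|_F\le\sqrt\theta$, because $Z=QZ$. These matrices have norms at most 2 and 4, respectively.

For $S\subseteq\{1,\dots,s\}$, let $O_S$ be the product of the $O_i$, $i\in S$, in decreasing order of index. The product $O_iO_S$ becomes $O_{S\triangle\{i\}}$ after at most $s$ exchanges of adjacent factors. By (1),

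$$
\|(O_iO_S-O_{S\triangle\{i\}})Z\|_F\le s(\sqrt\theta+2s\kappa). \tag{2}
$$

For $x\in\{\pm1\}^s$, define

$$
G_x=\frac{I+x_sO_s}{2}\cdots\frac{I+x_1O_1}{2}\,Z=2^{-s}\sum_S\Big(\prod_{i\in S}x_i\Big)O_SZ .
$$

Parseval's identity gives

$$
\sum_x\|CG_x\|_F^2=2^{-s}\sum_S\|CO_SZ\|_F^2,
$$

$$
\sum_x\|(O_i-x_iI)G_x\|_F^2=2^{-s}\sum_S\|(O_iO_S-O_{S\triangle\{i\}})Z\|_F^2 .
$$

In particular, $\sum_x\|G_x\|_F^2=1$. For a clause, write

$$
(1+x_a+x_b+x_c)G_x=(I+O_a+O_b+O_c)G_x-\sum_{i\in\{a,b,c\}}(O_i-x_iI)G_x .
$$

By (1), (2), and the triangle inequality,

$$
\Big(\sum_x(1+x_a+x_b+x_c)^2\|G_x\|_F^2\Big)^{1/2}\le\sqrt\theta+4s\kappa+3s(\sqrt\theta+2s\kappa)\le\frac1s .
$$

Squaring and summing over the clauses gives a total of at most $1/s$. Since every $x$ violates some clause, the same total is at least 4. This is a contradiction. □

### 3.3. A Short List of Words

A *word* is a sequence $w=(w_1,\dots,w_\ell)$ over $\{0,\dots,s\}$. For linear maps $F_0,\dots,F_s$, write $F_w=F_{w_\ell}\cdots F_{w_1}$.

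The next lemma combines derandomized squaring (Rozenman and Vadhan 2005) with the wide replacement walk (Ben-Aroya and Ta-Shma 2011, Ta-Shma 2017), whose operator form is due to Jeronimo et al. (2022). We include a proof of the version that we need. It uses two known facts.

**(F1)** For each fixed $\nu\in(0,1/10]$ there is a power of two $D\le\nu^{-O(1)}$ with the following property. For every $M$, one can compute in polynomial time permutations $\pi_1,\dots,\pi_D$ of $M$ elements whose matrices have an average $A$ with $\|A-J\|\le\nu$. Here all entries of $J$ equal $1/M$. This follows from explicit constant-degree expanders of every size (see, for example, Alon 2021) by adding loops, taking a power, and splitting the graph into permutations.

**(F2)** For every $b\ge1$ and $\mu\in(0,1)$, there is a multiset $\mathcal B\subseteq\mathbb F_2^b$ of size at most $(2b/\mu)^2$ such that the average of the translations by $\mathcal B$ is within $\mu$, in operator norm, of the average of all translations (Alon et al. 1992).

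**Lemma 2.** *Fix $\beta>0$. There is a constant $C$ with the following property. Given $s\ge2$ and $\lambda\in(0,1/2]$, one can compute in time polynomial in $s$ and $1/\lambda$ a list of $M$ words of a common length $\ell$, where*

$$\lambda^{-2}\le M\le s^C\lambda^{-2-\beta},\qquad 1\le\ell\le s^C\log(1/\lambda).$$

*Whenever $F_0,\dots,F_s$ are contractions on a Euclidean space whose average has norm at most $1-\gamma$, the average of $F_w$ over the list has norm at most $\lambda$.*

**Proof.** Choose an integer $r\ge3$ with $2r/(r-2)<2+\beta$. For small $\mu>0$, put $\nu=\mu^r/4$ and $\alpha=2^r\mu^{r-2}$. Take $D$ from (F1), and take $\mathcal B$ from (F2) with $b=r\log_2D$. As $\mu\to0$, we have $|\mathcal B|=O(\mu^{-2}\log^2(1/\mu))$. We can therefore fix $\mu$ so that

$$\nu\le1/10,\qquad\alpha\le1/2,\qquad|\mathcal B|^r\le\alpha^{-2-\beta}.$$

For a list of words, consider vector-valued functions on the list, with the mean-square norm. Let $F$ multiply the value at $w$ by $F_w$, and let $\iota$ send a vector to the corresponding constant function. The average of the $F_w$ is $\iota^*F\iota$. We call its norm the *bias* of the list.

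*First stage.* Start with the $s+1$ one-letter words. Repeatedly replace the list by all concatenations of a word $w$ with a word $\pi_a(w)$, $1\le a\le D$. The new average is $\iota^*FAF\iota$. Since $A=(1-\nu)J+\nu A'$ for a contraction $A'$, a bias of at most $\xi$ becomes a bias of at most $(1-\nu)\xi^2+\nu$.

While $\xi\ge3/4$, this multiplies $1-\xi$ by at least $3/2$. Afterwards the bounds converge to $\nu/(1-\nu)<2\nu$. Thus, after $O(\log s)$ rounds, we have $s^{O(1)}$ words of length $s^{O(1)}$ with bias at most $2\nu$. We call these words *blocks*.

*Second stage.* Apply (F1) to the list of blocks, and identify $\{1,\dots,D\}^r$ with $\mathbb F_2^b$. Let $R$ be the least integer with $\alpha^R\le\lambda$. Choose a block $p$ and a seed $\sigma\in\{1,\dots,D\}^r$. Let $j$ run through $1,\dots,r$ a total of $R$ times. At each step, output $p$, replace $p$ by $\pi_{\sigma_j}(p)$, and add an element of $\mathcal B$ to $\sigma$. The final list contains the concatenated output for every sequence of choices.

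Now consider functions of $(p,\sigma)$. Let the contraction $N_j$ apply $F$ and then move the value at $(p,\sigma)$ to $(\pi_{\sigma_j}(p),\sigma)$. Let $K$ average the translations of $\sigma$ by $\mathcal B$, and let $K_0$ average all translations. The average over the final list is $\iota^*(KN_r\cdots KN_1)^R\iota$.

For $1\le i\le j\le r$ and any translations $\tau_i,\dots,\tau_{j-1}$,

$$
K_0N_j\tau_{j-1}N_{j-1}\cdots\tau_iN_iK_0=(AF)^{j-i+1}K_0. \tag{3}
$$

Indeed, the permutations are selected by distinct coordinates of a uniform seed, shifted by constants. They are therefore independent and uniform.

Write $K=K_0+E$, where $\|E\|\le\mu$, and expand $KN_r\cdots KN_1$ into $2^r$ terms. The right-hand side of (3) does not depend on the translations, and $E$ is a difference of two averages of translations. Hence every term with an $E$ between two factors $K_0$ vanishes. In each remaining term, the factors $K_0$ occupy consecutive slots.

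If there are at most two such factors, the term has norm at most $\mu^{r-2}$. Otherwise it contains $(AF)^2K_0$, so its norm is at most

$$\|AFA\|\le\|JFJ\|+2\nu\le4\nu=\mu^r.$$

Consequently $\|KN_r\cdots KN_1\|\le\alpha$, and the final bias is at most $\alpha^R\le\lambda$.

The size of the list is $s^{O(1)}D^r|\mathcal B|^{rR}\le s^{O(1)}\lambda^{-2-\beta}$, and the length of its words is $s^{O(1)}\log(1/\lambda)$. If it has fewer than $\lambda^{-2}$ words, repeat the whole list enough times. □

### 3.4. Construction of the Surrogate System

Apply Lemma 2 with $\lambda=s^{-c}$, where $c$ is a sufficiently large integer depending only on $\beta$. Repeated words are treated as different members of the list.

Introduce a variable $v_{w,k,S}$ for each word $w$, each $k\in\{0,\dots,\ell\}$, and each $S\subseteq\{1,\dots,s\}$ with $|S|\le2$. Then $M\le m\le M(\ell+1)s^2$. For large $c$ and $s$, we have $\lambda^{-2}\le m\le\lambda^{-2-2\beta}$, and

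$$
m^{1-\beta}\le\frac1{16\lambda^2},\qquad s\le\frac mM(145\ell s^3)^2\le m^\beta. \tag{4}
$$

The matching $\mathcal M_i$ joins $(w,k,S)$ to $(w,k,S\cup\{i\})$ whenever $i\notin S$ and $|S|\le1$. The relations are as follows.

- **(R1)** $v_{w,0,\emptyset}=v_{\pi_a(w),0,\emptyset}$ for all $w$ and $a$. The permutations come from (F1) with $\nu=1/10$, and trivial relations are dropped.
- **(R2)** $v_{w,k,\emptyset}=v_{w,k-1,\{w_k\}}$ for all $w$ and $k\ge1$, where $\{0\}$ is read as $\emptyset$.
- **(R3)** $v_{w,k,\emptyset}+v_{w,k,\{a\}}+v_{w,k,\{b\}}+v_{w,k,\{c\}}=0$ for all $w$, $k$, and clauses $(a,b,c)$.

Each variable occurs in at most $s+O(1)\le2s$ relations. Let $\mathcal T$ consist of the $M$ indices $(w,\ell,\emptyset)$.

**Completing the Proof of Theorem 1.** For (a), put $x_0=1$ and $v_{w,k,S}=x_{w_1}\cdots x_{w_k}\prod_{i\in S}x_i$.

For (b), we first replace the $T_i$ by reflections. For a matching edge $e=\{j,k\}$, $j<k$, define $e^\pm=(u_j\pm u_k)/2$. Every orthogonal $T$ satisfies

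$$
\|Tu_j-u_k\|^2+\|Tu_k-u_j\|^2=2\|Te^+-e^+\|^2+2\|Te^-+e^-\|^2. \tag{5}
$$

Let $\Pi$ project onto the eigenvectors of $\bar T=(T_i+T_i^T)/2$ with positive eigenvalue, and let $O_i=2\Pi-I$. We have $I-\bar T\succeq I-\Pi$ and $I+\bar T\succeq\Pi$. Hence the right-hand side of (5), with $T=T_i$, is at least

$$4\|(I-\Pi)e^+\|^2+4\|\Pi e^-\|^2=\|O_iu_j-u_k\|^2=\|O_iu_k-u_j\|^2 .$$

Form $H$, $Q$, and $B_i$ from these reflections, as in subsection 3.2.

Define $\delta\ge0$ by $M\delta^2=L(u)+P(u,T)$. For a family of vectors indexed by the words, write $[\![g_w]\!]=(M^{-1}\sum_w\|g_w\|^2)^{1/2}$. Abbreviate $u_{w,k}=u_{w,k,\emptyset}$, and let $\bar u$ be the mean of the $u_{w,0}$. By (F1), the relations (R1) contribute at least $\sum_w\|u_{w,0}-\bar u\|^2$ to $L(u)$. Using also (R2) and the matchings, we obtain

$$
[\![u_{w,0}-\bar u]\!]\le\delta,\qquad[\![u_{w,k}-O_{w_k}u_{w,k-1}]\!]\le2\delta .
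$$

Reflections preserve norms, so for all $k$ and $S$,

$$
\big|[\![u_{w,k}]\!]-\|\bar u\|\big|\le3\ell\delta,\qquad\big|[\![u_{w,k,S}]\!]-[\![u_{w,k}]\!]\big|\le2\delta. \tag{6}
$$

We next show that the $u_{w,k}$ lie almost in the range of $Q$. For $i\ne j$, both $O_iO_ju_{w,k}$ and $O_jO_iu_{w,k}$ are within $2\delta$ of $u_{w,k,\{i,j\}}$ in the norm $[\![\cdot]\!]$. Together with (R3), this gives

$$
[\![\,[O_i,O_j]u_{w,k}]\!]\le4\delta,\qquad[\![(I+O_a+O_b+O_c)u_{w,k}]\!]\le4\delta .
$$

The matrix $H$ has at most $s^2$ terms, and $H\succeq\theta(I-Q)$. Therefore $[\![(I-Q)u_{w,k}]\!]\le4s\delta/\sqrt\theta=32s^3\delta$. It follows that $[\![u_{w,k}-B_{w_k}u_{w,k-1}]\!]\le66s^3\delta$. Since the $B_i$ are contractions, these errors add along a word:

$$
[\![u_{w,\ell}-B_w\bar u]\!]\le67\ell s^3\delta. \tag{7}
$$

Apply Lemmas 1 and 2 to the contractions $F_i(Z)=B_iZB_i$ and the matrix $Z=\bar u\bar u^T$. They give

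$$
\Big\|\frac1M\sum_w(B_w\bar u)(B_w\bar u)^T\Big\|_F\le\lambda\|\bar u\|^2. \tag{8}
$$

The trace of a $t\times t$ matrix is at most $\sqrt t$ times its Frobenius norm. By (4) and (8),

$$[\![B_w\bar u]\!]^2\le\sqrt t\,\lambda\|\bar u\|^2\le\|\bar u\|^2/4.$$

Now (6) and (7) give $\|\bar u\|\le\|\bar u\|/2+70\ell s^3\delta$. Hence $[\![u_{w,k,S}]\!]\le145\ell s^3\delta$ for all $k$ and $S$, and so $\sum_j\|u_j\|^2\le m(145\ell s^3\delta)^2$. By (4), this proves (b).

In (c) we have $\delta=0$, so every $u_j$ is an orthogonal image of $\bar u$, and $u_{w,\ell}=B_w\bar u$. Inequality (8) does not use the bound on $t$. Together with (4), it proves (c). □

## 4. Limits on the Convergence Rate

We first record the known upper bounds in our normalization. We then show that they are nearly the best attainable in polynomial time.

### 4.1. Upper Bounds

**Proposition 1.** *Suppose that $\hat z$ lies in the cone generated by $\mathcal Y$. Then $e_t\le1/t$ for normalized instances, $e_t\le2/t$ for square instances, and $e_t\le32/t$ for completion instances.*

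**Proof.** For a normalized instance, choose unit vectors successively, with $v^l$ minimizing $\langle\sum_{j<l}r(v^j),r(v)\rangle$. This is an eigenvector problem. Its value is at most zero, because $0$ is a convex combination of the $r(v)$ with $\|v\|=1$. Hence $\|\sum_{l\le t}r(v^l)\|^2\le t$, and $z=(d/t)\sum_ly(v^l)$ has $h(z)\le d^2/t$.

In the other two cases, let $X$ be a PSD matrix that represents $\hat z$. Average $y(v)$ over $t$ independent centered Gaussian vectors with covariance $X$. A coordinate of $y(v)$ has variance 2 in a square instance. It has variance $X_{jj}X_{kk}+X_{jk}^2\le32$ in a completion instance. □

The first construction is the Frank-Wolfe method with step size $1/l$, applied on the hyperplane section used by Fattahi et al. All three constructions run in polynomial time up to a prescribed additive error, and the last two meet their bounds in expectation.

### 4.2. Lower Bounds

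**Theorem 2 (Hardness of Low-Rank Solutions).** *Fix $\varepsilon\in(0,1/2)$. In each of the following classes, it is NP-hard to distinguish the two stated cases.*

*(a) Normalized instances: either $\hat z\in\mathcal Y$, or $e_t\ge d^{-\varepsilon}/t$ for all $1\le t\le d^{1-\varepsilon}$.*

*(b) Square instances: either $\hat z\in\mathcal Y$, or $e_t\ge n^{-\varepsilon}/t$ for all $1\le t\le n^{1/2-\varepsilon}$.*

*(c) Completion instances: either $\hat z$ is a sum of two points of $\mathcal Y$, or $e_t\ge d^{-\varepsilon}/t$ for all $1\le t\le d^{1-\varepsilon}$.*

The error of a proposed solution can be evaluated directly. An algorithm that beats the stated bound for some admissible $t$ on every instance of the first kind would therefore distinguish the cases. In particular, unless P = NP, no polynomial-time algorithm guarantees relative error $O(t^{-1-\eta})$ on these instances for any fixed $\eta>0$.

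The following lemma converts least-squares errors into the reflections that Theorem 1 requires. It is the source of the factor $1/t$.

**Lemma 3.** *Let $(p_e)$ and $(q_f)$ be finite families in $\mathbb R^t$ with $\sum_{e,f}\langle p_e,q_f\rangle^2\le\Delta$. Then some reflection $O$ satisfies*

$$\sum_e\|Op_e-p_e\|^2+\sum_f\|Oq_f+q_f\|^2\le8\sqrt{t\Delta}.$$

**Proof.** Let $R=\sum_ep_ep_e^T$ and $\tau=\sqrt{\Delta/t}$. Let $\Pi$ project onto the eigenvectors of $R$ with eigenvalue greater than $\tau$, and put $O=2\Pi-I$. The left-hand side equals

$$4\sum_e\|(I-\Pi)p_e\|^2+4\sum_f\|\Pi q_f\|^2.$$

If $\Delta=0$, both sums vanish. Otherwise the first sum is at most $t\tau$. Since $\Pi\preceq R/\tau$, the second is at most $\Delta/\tau$. □

**Proof of Theorem 2.** Apply Theorem 1 with $\beta=\varepsilon/14$. We use $s\le m^\beta$ throughout and take $m$ large enough to absorb constants. Define

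$$
\Delta(u)=\sum_{i=1}^s\ \sum_{e,f\in\mathcal M_i}\langle e^+,f^-\rangle^2 .
$$

The sign vector of Theorem 1(a) has $L=\Delta=0$, because $(1+x_i)(1-x_i)=0$. If the formula is unsatisfiable and $t\le m^{1-\beta}$, then Lemma 3, identity (5), and Theorem 1(b) give

$$
\sum_j\|u_j\|^2\le m^\beta\left(L(u)+16s\sqrt{t\Delta(u)}\right). \tag{9}
$$

**(a)** Let $d=m$. For scalar variables $v$, let $r(v)$ list the quadratic forms $L(v)$ and $e^+f^-$, for all $i$ and $e,f\in\mathcal M_i$, each divided by $9s$. We have $L(v)\le8s\|v\|^2$ and $\Delta(v)\le s\|v\|^4$, so the instance is normalized. If the formula is satisfiable, the sign vector gives $y(v)=\hat z$.

Otherwise, a solution with $t\le m^{1-\beta}$ points has objective value

$$
h=\Big(\sum_j\|u_j\|^2-m\Big)^2+\frac{L(u)^2+\Delta(u)}{81s^2}.
$$

By (9),

$$m\le\sqrt h+\sum_j\|u_j\|^2=O\big(m^{3\beta}\sqrt{th}\big).$$

Hence $h/\omega\ge m^{-7\beta}/t\ge d^{-\varepsilon}/t$.

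**(b)** Restrict $v$ to the subspace defined by the relations, using a rational basis of that subspace. Take $m$ copies of each linear form $v_j$. Also take both forms $e^+\pm f^-$ for all $i$ and $e,f\in\mathcal M_i$. Let $y(v)$ list the squares of these forms, so that $m^2\le n\le m^{2+2\beta}$. At the sign vector of Theorem 1(a), every form equals $\pm1$, and so $\hat z\in\mathcal Y$.

Suppose that the formula is unsatisfiable and $t\le n^{1/2-\varepsilon}\le m^{1-\beta}$. Every solution has $L(u)=0$. The copies of the $v_j$ give

$$h\ge m\sum_j(\|u_j\|^2-1)^2\ge\Big(\sum_j\|u_j\|^2-m\Big)^2.$$

The coordinates $\|e^+\pm f^-\|^2$ differ by $4\langle e^+,f^-\rangle$, so $h\ge8\Delta(u)$. By (9), $m=O(m^{2\beta}\sqrt{th})$. Hence $h/n\ge m^{-7\beta}/t\ge n^{-\varepsilon}/t$.

**(c)** We describe the partial matrix by naming Gram vectors and revealing some of their inner products. For every $j$, introduce vectors $a_j$ and $b_j$ with revealed squared norm 1. Their intended values are $(v_j,0)$ and $(0,v_j)$, where $v$ is the sign vector of Theorem 1(a). A *gadget* will be a set of boundedly many revealed entries.

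Suppose that $p$ and $q$ have revealed norms and are intended to be orthogonal. To *create* $g=p\pm q$, introduce a new vector $g$ and reveal the entire Gram matrix of $p,q,g$ implied by this equation and $\langle p,q\rangle=0$. These entries form a gadget. If their errors are at most $\zeta$, then $\|g-(p\pm q)\|^2\le9\zeta$.

Give the pairs $(j,j)$ type 0, and give both orderings of each edge of $\mathcal M_i$ type $i$. For every pair $(j,k)$ that has a type, create $g^\pm_{jk}=a_j\pm b_k$. For any two pairs of the same type, possibly equal, reveal

$$
\langle g^+_{jk},g^-_{j'k'}\rangle=0. \tag{10}
$$

The intended vectors are $v_j(1,x_i)$ and $v_{j'}(1,-x_i)$, with $x_0=1$, so they satisfy (10).

For each relation $v_j=v_k$, form a gadget by revealing that all inner products among $a_j$ and $a_k$ equal 1.

For each four-term relation, form one gadget from the following entries, where $j,k,l$ range over its four indices:

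- the entries used to create the $g^\pm_{jj}$;
- the entries $\langle a_j,b_k\rangle=0$ and $\langle g^+_{jj},g^-_{kk}\rangle=0$;
- for each triple $j<k<l$, the entries that create new vectors $g=a_j-b_k$ and $g'=g^-_{ll}-g^+_{jj}$, together with $\langle g,g'\rangle=-2$.

When the entries other than $\langle g,g'\rangle$ are exact, we have $\langle b_j,b_k\rangle=\langle a_j,a_k\rangle$ and

$$
\langle g,g'\rangle=-1+\langle a_j,a_k\rangle+\langle a_j,a_l\rangle+\langle a_k,a_l\rangle. \tag{11}
$$

Among four signs with sum zero, no three are equal. Thus (11) equals $-2$ for the intended vectors. A satisfiable formula therefore gives a PSD completion of rank at most two.

Conversely, if the whole gadget is exact, summing (11) over the four triples gives $\|\sum_ja_j\|^2=4-4=0$. Now let its errors be at most $\zeta$. If $\zeta\le1$, all its vectors have bounded norm and each creation equation holds within $O(\sqrt\zeta)$. The same calculation then gives $\|\sum_ja_j\|^2=O(\sqrt\zeta)$. If $\zeta>1$, the diagonal entries give $\|\sum_ja_j\|^2=O(\zeta)$.

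Give each revealed position weight $m$ for every gadget that contains it, plus 1 if it occurs in (10). There are $O(sm)$ gadgets. Hence $m\le d=O(sm)\le m^{1+2\beta}$ and $\omega=O(sm^2)$. All revealed values are integers in $[-2,4]$.

Suppose that the formula is unsatisfiable. Consider a solution with $t\le d^{1-\varepsilon}\le m^{1-\beta}$ points and objective value $h$. Put $\eta=th/m^2$. We show that $\eta=\Omega(m^{-12\beta})$, and may assume that $\eta\le1$. Put $E=sm\,\eta^{1/4}$.

Let $\zeta_G$ be the largest error in gadget $G$. The weights give $\sum_G\zeta_G^2\le h/m\le\eta m$. By Hölder's inequality, $\sum_G(\zeta_G+\sqrt{\zeta_G})=O(E)$. Consequently,

$$
\sum_j\|a_j\|^2\ge m-O(E),\qquad L(a)=O(E),\qquad\sum_{(j,k)}\|g^\pm_{jk}-(a_j\pm b_k)\|^2=O(E).
$$

For each type $i$, apply Lemma 3 to the two families in (10). We obtain a reflection $S_i$ that fixes the $g^+_{jk}$ and negates the $g^-_{jk}$ of type $i$, up to a total squared error of $8\sqrt{th}\le8E/s$. Since

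$$2(S_ia_j-b_k)=(S_i-I)(a_j+b_k)+(S_i+I)(a_j-b_k),$$

the sum of $\|S_ia_j-b_k\|^2$ over all types $i$ and all pairs of type $i$ is $O(E)$.

Let $T_i=S_0S_i$. Then

$$\|T_ia_j-a_k\|\le\|S_ia_j-b_k\|+\|b_k-S_0a_k\|.$$

Each $k$ lies in at most $s$ matching edges, so $P(a,T)=O(sE)$. Theorem 1(b) now gives $m=O(m^\beta sE)$, which means that $\eta=\Omega(m^{-12\beta})$. Therefore

$$h/\omega=\Omega\big(\eta/(st)\big)\ge m^{-14\beta}/t\ge d^{-\varepsilon}/t.\qquad\square$$

## 5. Applications

Throughout this section, $\varepsilon\in(0,1/2)$ is fixed.

### 5.1. Maximizing the Norm over a Semidefinite Region

A PSD matrix of order $d$ and trace one has Frobenius norm between $d^{-1/2}$ and 1. The upper value is attained exactly at rank one. We show that even the two ends of this range are hard to tell apart.

**Corollary 1.** *Consider the PSD matrices of order $d$ and trace one that satisfy given rational linear equations. It is NP-hard to distinguish the case where one of them has rank one from the case where all of them have Frobenius norm at most $d^{-1/2+\varepsilon}$.*

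**Proof.** Use Theorem 1 with $\beta=\varepsilon$, and let $d=m$. Put $\tilde u_j=u_j$ for $j\in\mathcal T$, and $\tilde u_j=u_j/m$ otherwise. The equations $L(u)=0$ and $\langle e^+,f^-\rangle=0$, for $e,f\in\mathcal M_i$, are linear in the Gram matrix $X$ of the $\tilde u_j$. A satisfiable formula gives a solution of rank one, which we scale to trace one.

For an unsatisfiable formula, Lemma 3 and (5) supply matrices $T_i$ with $P(u,T)=0$. Since $|\mathcal T|\rho^2\le\operatorname{tr}X=1$, Theorem 1(c) gives

$$\|X\|_F=\Big\|\sum_j\tilde u_j\tilde u_j^T\Big\|_F\le m^{-(1-\beta)/2}+\frac1m\le d^{-1/2+\varepsilon}.\qquad\square$$

### 5.2. The Max-Cut Relaxation

The relaxation of Goemans and Williamson (1995) maximizes $\frac14\sum_{p,q}C_{pq}(1-X_{pq})$ over PSD matrices with unit diagonal. On $N$ vertices, it has an optimal solution of rank at most $\sqrt{2N}$. Waldspurger and Waters (2020) show that local search on a low-rank factorization can fail below this order of rank, even when the optimum has rank one. The next result applies to all polynomial-time algorithms.

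**Corollary 2.** *Given a graph on $N$ vertices with non-negative weights whose relaxation has an optimal solution of rank one, it is NP-hard to find an optimal solution of rank at most $N^{1/2-\varepsilon}$.*

**Proof.** Take an instance from Theorem 2(b) with $\varepsilon/2$ in place of $\varepsilon$. Let $U\subseteq\mathbb R^n$ be the space of values of its linear forms, described by integer equations in variables $g_1,\dots,g_n$. Add variables $g_j'$ and equations $g_j+g_j'=0$. Replacing $-g_j$ by $g_j'$, write every equation as $c^Tg=0$ with $c\ge0$.

Let $N=2n$ and $C=\sum cc^T$, summed over the equations. The objective is at most $\frac14\sum_{p,q}C_{pq}$, with equality exactly when the Gram vectors satisfy all equations. If $\hat z\in\mathcal Y$, then $U$ contains a sign vector, and a matrix of rank one attains this bound. Conversely, a matrix of rank $t$ that attains it represents $\hat z$ by $t$ points. In the second case of Theorem 2(b), this requires $t>n^{1/2-\varepsilon/2}\ge N^{1/2-\varepsilon}$. □

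### 5.3. Graph Realization

A *realization* of a graph with prescribed edge lengths places its vertices in $\mathbb R^t$ so that every edge has its prescribed length. Vertices may coincide. A realizable graph with $N$ edges has a realization in dimension at most $\sqrt{2N}$ (Barvinok 1995), and realizability in each fixed dimension is NP-hard (Saxe 1979).

**Corollary 3.** *For graphs with $N$ edges and lengths in $\{1,2,4\}$, it is NP-hard to distinguish those realizable on a line from those not realizable in any dimension at most $N^{1/2-\varepsilon}$.*

**Proof.** Use Theorem 1 with $\beta=\varepsilon$. We use lengths $1/2$, $1$, and $2$, and double them at the end. Introduce a unit vector for each $u_j$ and for each expression $e^+\pm f^-$ with $e,f\in\mathcal M_i$. Each relation, and each equation defining one of the new vectors, says that a signed sum of between two and six unit vectors is zero. There are $O(sm^2)$ vectors and equations.

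Create a root vertex, which we regard as the origin. Represent each unit vector and its negative by two vertices at distance 1 from the root and distance 2 from each other.

We enforce sums with the classical braced parallelogram (see Kapovich and Millson 2002). For a cycle $p_1p_2p_3p_4$ with unit sides, add the midpoints of $p_1p_2$ and $p_4p_3$, using edges of length $1/2$, and join them by a unit edge. The average of the unit vectors $p_4-p_1$ and $p_3-p_2$ then has norm one, which holds exactly when they are equal.

For an equation with $r$ terms, take the graph of the $r$-dimensional cube with unit edges, and brace every square face. Identify one corner and its opposite corner with the root. Identify the neighbors of the first corner with the $r$ terms. This graph can be realized exactly when the terms sum to zero.

The whole graph has $N=O(sm^2)\le m^{2+2\beta}$ edges. A satisfiable formula gives a realization on a line. Any realization gives unit vectors $u_j$ with $L(u)=\Delta(u)=0$. For an unsatisfiable formula, (9) excludes all dimensions up to $m^{1-\beta}\ge N^{1/2-\varepsilon}$. □

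## 6. Conclusions

For NNLS with implicit rank-one points, the existence of a one-point solution gives a polynomial-time algorithm almost no advantage in the worst case. Unless P = NP, neither the exponent of the Frank-Wolfe rate nor the exponents of the classical rank bounds can be improved. For PSD matrix completion, rank two cannot be distinguished from rank $d^{1-\varepsilon}$.

Our lower bounds lose a factor $d^{\varepsilon}$ or $n^{\varepsilon}$, so they do not determine the best attainable error when $t$ is constant. The least-squares bound for completion uses non-uniform weights, although its consequence for exact completion does not depend on them. The proof uses positive semidefiniteness to construct the reflections, and it does not cover completions by arbitrary matrices.
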